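\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathsf{F}}

\begin{document}

\title{Short Proofs of Tian's Bounds on the Storage Cost\\ of Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Tian's outer bounds on the storage and download costs of single-round, zero-error private information retrieval, with $K$ messages, $N$ non-colluding databases, and arbitrary storage codes. His main bound, for $N\geq 3$, implies that a capacity-achieving code stores more than $K-1$ messages per database on average. We prove this bound in full by summing one chain-rule inequality in two ways. The proof also shows that, for $K\geq 2$, the factor $N^{K-1}$ multiplying the excess download can be replaced by one that is at most $N(K-1)$. We then use the same inequality to give a short proof of his bound $3\alpha+8\beta\geq 10$ on the storage cost $\alpha$ and the download cost $\beta$ when $N=K=2$, which was originally found with computer assistance.
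\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user obtains one of $K$ messages from $N$ databases, and no single database learns which one. Sun and Jafar \cite{sunjafar} determined the smallest possible download cost, using a code that replicates all the messages at every database. When less is stored, more may have to be downloaded. This tradeoff is known for separately MDS-coded messages \cite{banawan} and for uncoded storage \cite{attia}. Unrestricted storage is harder to analyze, and non-linear codes outperform linear ones even for two messages and two databases \cite{multiround,shannon}.

Tian \cite{tian} proved three outer bounds for unrestricted storage, which are restated below as Theorems \ref{thm:cutset}--\ref{thm:two}. The first determines the download cost when the storage has no redundancy. The second, for $N\geq 3$, is the main one: it determines the minimum storage cost of capacity-achieving codes to within one message. Its proof uses two recursions on joint entropies of answers and stored contents. One of them comes from iterating a submodularity step with shrinking coefficients, and the two are combined in a weighted backward induction. The third bound concerns $N=K=2$. Its proof symmetrizes the code, selects five answers, adjoins four pseudo messages, and follows a long calculation found by computer. Guo, Zhou, and Tian \cite{guo} later gave a linear program over symmetrized codes, which recovers the first two bounds in a numerical example, and derived further explicit bounds from it. We know of no shorter proof of the second or third bound than those in \cite{tian}.

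Our main contribution is a short proof of the second bound. We keep one term that the Sun--Jafar converse discards, namely the entropy left in one answer once the first $k$ messages and the content of another database are known. Calling this term $r_k$, and the minimum download cost $\beta_0$, we show that the storage cost $\alpha$ and the download cost $\beta$ satisfy
\begin{align*}
\beta-\beta_0\geq\sum_{k=1}^{K-1}N^{-k}r_k
\qquad\text{and}\qquad
K-\alpha-(N-1)\beta\leq (N-2)\sum_{k=1}^{K-1}r_k .
\end{align*}
Both are sums of instances of one inequality, Lemma \ref{lem:key}, and Tian's bound follows because $N^{-k}\geq N^{1-K}$. Neither the iterated submodularity step nor the coupled induction is needed. Since $r_k$ is nonincreasing in $k$, a sharper coefficient follows as well; we do not claim that it improves on the bounds of \cite{guo}. The same lemma proves the third bound with two pseudo messages and no symmetrization. We include a counting proof of the first bound, so that all three are proved here from the definitions.

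Several ingredients come from earlier work. Without its last term, Lemma \ref{lem:key} is the converse step of \cite{sunjafar}, in the form used for dependent messages by Chen, Wang, and Jafar \cite{search}. Conditioning this step on stored contents appears in \cite{attia} and in \cite{tian}, where the entropies that define $r_k$ occur as intermediate terms. Tian, Sun, and Chen \cite{tsc} studied capacity-achieving codes through the equality conditions of the Sun--Jafar converse, and our first sum is a quantitative use of that idea. Placing pseudo messages at both databases is Tian's idea \cite{tian}, and the underlying copy construction goes back to \cite{ozarow,zhangyeung}.

\section{Problem Definition}

We use the model of \cite{tian}. All logarithms and entropies are to the base $|\mathcal{X}|^L$, the number of values of a message, so that each message has entropy one.

\subsection{Storage and Retrieval Functions}

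The messages $W=(W_1,\ldots,W_K)$ are independent and uniform on $\mathcal{X}^L$, where $\mathcal{X}$ is a finite alphabet with at least two symbols. We write $W_{1:k}=(W_1,\ldots,W_k)$, with $W_{1:0}$ empty. The user holds a key $\F$, which is uniform on a finite set and independent of $W$.

\begin{definition}
\label{def:code}
In a PIR code, database $n\in\{1,\ldots,N\}$ stores a function $S_n$ of $W$, with values in a finite set $\mathcal{S}_n$. To retrieve $W_k$, the user sends it the query $Q_n^{[k]}=\phi_n(k,\F)$ and receives the answer $A_n^{[k]}=\varphi_n(Q_n^{[k]},S_n)$. The answer to a query $q$ consists of $\ell_n(q)$ symbols from a finite alphabet $\mathcal{Y}$. Two conditions are imposed.
\begin{enumerate}
\item \textbf{Correctness:} for each $k$, the message $W_k$ is a function of $(A_{1:N}^{[k]},\F)$.
\item \textbf{Privacy:} for each $n$, the distribution $p_n(q)=\Pr(Q_n^{[k]}=q)$ does not depend on $k$.
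\end{enumerate}
\end{definition}

\subsection{Storage and Download Costs}

The costs at database $n$, and their averages over the databases, are
\begin{align}
\alpha_n=\log|\mathcal{S}_n|,\qquad
\beta_n=\sum_q p_n(q)\ell_n(q)\log|\mathcal{Y}|,\qquad
\alpha=\frac1N\sum_{n=1}^N\alpha_n,\qquad
\beta=\frac1N\sum_{n=1}^N\beta_n .
\end{align}
Since $S_n$ is a function of $W$,
\begin{align}
H(W|S_n)=K-H(S_n)\geq K-\alpha_n. \label{eq:storage}
\end{align}
For $N\geq2$, the minimum download cost \cite{sunjafar} is
\begin{align}
\beta_0=\sum_{k=1}^K N^{-k}=\frac{N^K-1}{N^K(N-1)},\label{eq:beta0}
\end{align}
and a code with $\beta=\beta_0$ is called capacity-achieving. Our proofs use (\ref{eq:beta0}) only as the definition of $\beta_0$.

\section{Bounds at the Extreme Points}

We treat minimum storage first, and then minimum download.

\subsection{Download Cost without Storage Redundancy}

The first bound follows from the classical argument that a single database must send everything \cite{chor}, applied with the contents of the other databases given.

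\begin{theorem}
\label{thm:cutset}
Every PIR code satisfies $(N-1)\alpha+\beta\geq K$.
\end{theorem}

\begin{proof}
Fix $n$ and a query $q$ with $p_n(q)>0$. By privacy, for each $k$ there is a key $f_k$ with $\phi_n(k,f_k)=q$. All the answers for index $k$ and key $f_k$ can be computed from $\varphi_n(q,S_n)$ and $(S_m)_{m\neq n}$. These data therefore determine every message, and counting their possible values gives
\begin{align*}
K\leq \ell_n(q)\log|\mathcal{Y}|+\sum_{m\neq n}\alpha_m.
\end{align*}
Average over $q$ with weights $p_n(q)$, and then over $n$.
\end{proof}

\begin{corollary}
If $\alpha=K/N$, then $\beta\geq K/N$, which is the cost of downloading all the messages.
\end{corollary}

\subsection{Storage Cost of Capacity-Achieving Codes}

We now state the main bound, \cite[Theorem 2]{tian}, together with its refinement.

\begin{theorem}
\label{thm:main}
Every PIR code with $N\geq 3$ satisfies
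\begin{align}
\frac{\alpha+(N-1)\beta}{N-2}+N^{K-1}\beta\geq\frac{K}{N-2}+\frac{N^K-1}{N(N-1)}.\label{eq:tian}
\end{align}
Equivalently, the inequality
\begin{align}
\alpha+(N-1)\beta+(N-2)\,c\,(\beta-\beta_0)\geq K\label{eq:c}
\end{align}
holds with $c=N^{K-1}$. If $K\geq 2$, it also holds with
\begin{align}
c=c_*\triangleq\frac{K-1}{\sum_{k=1}^{K-1}N^{-k}}\leq N(K-1).\label{eq:cstar}
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:main}. Setting $\beta=\beta_0$ gives Tian's conclusion about the capacity point.

\begin{corollary}
Every capacity-achieving PIR code with $N\geq 3$ has $\alpha\geq K-1+N^{-K}$.
\end{corollary}

For fixed $N\geq 3$ and $K\to\infty$, the coefficient $c_*\sim(N-1)K$ is asymptotically the best possible in (\ref{eq:c}). Indeed, uncoded storage \cite{attia} achieves $\alpha=K-K/N$ with $\beta=\frac1N\sum_{i=0}^{K-1}(N-1)^{-i}$. For these codes $\beta-\beta_0$ tends to $1/(N(N-1)(N-2))$, so (\ref{eq:c}) forces $c\geq(1-o(1))(N-1)K$.

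The proof of the theorem tracks the entropies of single answers. Call a finite random variable $Z$ \emph{side information} if $\F$ is independent of $(W,Z)$. Any function of $W$ is side information, and appending such a function to side information gives side information again. For such $Z$, define
\begin{align}
h_n(Z)\triangleq H(A_n^{[k]}|Z,\F)=\sum_q p_n(q)\,H\big(\varphi_n(q,S_n)\,\big|\,Z\big),
\qquad D(Z)\triangleq\sum_{n=1}^N h_n(Z).\label{eq:h}
\end{align}
The second expression for $h_n(Z)$ is obtained by conditioning on the value of $\F$. It shows that $h_n(Z)$ does not depend on $k$, and this is our only further use of privacy. It also shows that
\begin{align}
0\leq h_n(Z,Z')\leq h_n(Z)\leq\beta_n,\qquad h_n(Z,S_n)=0,\label{eq:basic}
\end{align}
whenever $(Z,Z')$ is side information. We need one lemma, proved in Appendix \ref{app:key}.

\begin{lemma}
\label{lem:key}
For any side information $Z$, any message $k$, and any database $n$,
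\begin{align}
D(Z)\geq H(W_k|Z)+h_n(Z,W_k)+\max_m h_m(Z,W_k,S_n).\label{eq:key}
\end{align}
\end{lemma}

We apply the lemma with $Z=W_{1:k-1}$ to bound the download, and with $Z=(S_n,W_{1:k-1})$ to bound the storage. The two applications are linked by the quantities
\begin{align}
r_{n,k}\triangleq\max_m h_m(S_n,W_{1:k}),\qquad r_k\triangleq\frac1N\sum_{n=1}^N r_{n,k}.\label{eq:r}
\end{align}
Their meaning is clearest at capacity, where the first application forces $r_{n,1}=0$. Someone who knows $S_n$ and $W_1$ can then compute every answer of every database, and can thus retrieve all the messages. So $S_n$ lacks at most one message's worth of information.

\section{The Two-Message Two-Database Bound via Pseudo Messages}

When $N=K=2$, Theorem \ref{thm:cutset} gives $\alpha\geq5/4$ at the capacity point $\beta=3/4$. The following bound, \cite[Theorem 3]{tian}, is stronger there.

\begin{theorem}
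\label{thm:two}
Every PIR code with $N=K=2$ satisfies $3\alpha+8\beta\geq10$.
\end{theorem}

\begin{corollary}
Every capacity-achieving PIR code with $N=K=2$ has $\alpha\geq4/3$.
\end{corollary}

The proof applies Lemma \ref{lem:key} to one more choice of side information. Let each database guess $W_1$ by sampling from its posterior distribution. That is, given $(W,\F)$, draw the pseudo messages $U_1$ and $U_2$ independently, with $U_n$ distributed according to $P_{W_1|S_n}(\cdot|S_n)$. Then $U=(U_1,U_2)$ is side information, and $(S_n,U_n)$ has the same distribution as $(S_n,W_1)$.

Two properties of $U$ are needed. First, by (\ref{eq:h}), $h_n(Z)$ depends only on the joint distribution of $(S_n,Z)$. Hence $h_n(W_1)=h_n(U_n)\geq h_n(U)$, and
\begin{align}
D(W_1)\geq D(U).\label{eq:U1}
\end{align}
Second, $H(U)\leq 2=H(W)$, so
\begin{align}
H(W|U)\geq H(U|W)=H(U_1|S_1)+H(U_2|S_2)=H(W_1|S_1)+H(W_1|S_2).\label{eq:U2}
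\end{align}
Thus $U$ predicts each answer at least as well as $W_1$ does, yet it leaves much uncertainty about the messages if the databases store little. Appendix \ref{app:two} combines these two facts with the lemma.

\section{Conclusion}

Tian's main bound follows from retaining one nonnegative term in the Sun--Jafar converse. The excess download bounds this term, and the term in turn bounds the information missing from a database. His bound for $N=K=2$ follows from the same inequality after conditioning on the two databases' guesses of one message. These arguments do not determine the exact minimum storage cost of capacity-achieving codes.

\appendix

\section{Proof of Lemma \ref{lem:key}}
\label{app:key}

\begin{proof}
For every database $m$,
\begin{align*}
D(Z)&\geq H(A_{1:N}^{[k]}|Z,\F)\geq H(W_k,A_n^{[k]},A_m^{[k]}|Z,\F)\\
&=H(W_k|Z)+h_n(Z,W_k)+H(A_m^{[k]}|Z,W_k,A_n^{[k]},\F).
\end{align*}
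The two inequalities are subadditivity and correctness. The equality is the chain rule, together with the independence of $\F$ and $(W,Z)$. The last term is at least $h_m(Z,W_k,S_n)$, because $A_n^{[k]}$ is a function of $(S_n,\F)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{Download.} Apply Lemma \ref{lem:key} with $Z=W_{1:k-1}$, and average over $n$:
\begin{align}
D(W_{1:k-1})\geq 1+\frac1N D(W_{1:k})+r_k.\label{eq:step1}
\end{align}
Multiply by $N^{-k}$ and sum over $k=1,\ldots,K$. The $D$ terms telescope. Since $D(W_{1:0})\leq N\beta$, and $D(W_{1:K})$ and $r_K$ are nonnegative, we obtain
\begin{align}
\beta-\beta_0\geq\sum_{k=1}^{K-1}N^{-k}r_k.\label{eq:sum1}
\end{align}

\emph{Storage.} Dropping the last term of (\ref{eq:key}) and maximizing over the database gives $H(W_k|Z)+\max_m h_m(Z,W_k)\leq D(Z)$. Take $Z=(S_n,W_{1:k-1})$. By (\ref{eq:basic}), only the $N-1$ databases other than $n$ contribute to $D(Z)$, so
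\begin{align}
H(W_k|S_n,W_{1:k-1})+r_{n,k}\leq
\begin{cases}
N\beta-\beta_n, & k=1,\\
(N-1)\,r_{n,k-1}, & 2\leq k\leq K.
\end{cases}\label{eq:step2}
\end{align}
Sum over $k=1,\ldots,K$. The entropies on the left add up to $H(W|S_n)$, which is at least $K-\alpha_n$ by (\ref{eq:storage}). Dropping $r_{n,K}\geq0$ and averaging over $n$, we obtain
\begin{align}
K-\alpha-(N-1)\beta\leq(N-2)\sum_{k=1}^{K-1}r_k.\label{eq:sum2}
\end{align}

\emph{Comparison.} By (\ref{eq:sum1}), $\sum_{k=1}^{K-1}r_k\leq N^{K-1}(\beta-\beta_0)$. Substituting in (\ref{eq:sum2}) gives (\ref{eq:c}) with $c=N^{K-1}$. After division by $N-2$ this is (\ref{eq:tian}), because $N^{K-1}\beta_0=\frac{N^K-1}{N(N-1)}$.

For the refinement, let $K\geq2$. The sequence $r_k$ is nonincreasing by (\ref{eq:basic}), and so is $N^{-k}$. Chebyshev's sum inequality and (\ref{eq:sum1}) therefore give
\begin{align*}
\left(\sum_{k=1}^{K-1}N^{-k}\right)\left(\sum_{k=1}^{K-1}r_k\right)
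\leq(K-1)\sum_{k=1}^{K-1}N^{-k}r_k\leq(K-1)(\beta-\beta_0).
\end{align*}
Substituting this in (\ref{eq:sum2}) gives (\ref{eq:c}) with $c=c_*$.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}
\label{app:two}

\begin{proof}
Let $N=K=2$. Dropping the last term of (\ref{eq:key}) and averaging over $n$ gives $D(Z)\geq H(W_k|Z)+\frac12D(Z,W_k)$. Applying this twice, with $\{k,k'\}=\{1,2\}$, yields
\begin{align*}
D(U)\geq H(W_k|U)+\tfrac12H(W_{k'}|U,W_k)=\tfrac12H(W_k|U)+\tfrac12H(W|U).
\end{align*}
By subadditivity, $H(W_k|U)\geq\frac12H(W|U)$ for at least one $k$. Hence $D(U)\geq\frac34H(W|U)$.

The derivations of (\ref{eq:step1}) and (\ref{eq:step2}) did not use $N\geq3$. With $k=2$, (\ref{eq:step2}) gives $H(W_2|S_n,W_1)\leq r_{n,1}$, so $H(W_1|S_n)\geq2-\alpha_n-r_{n,1}$ by (\ref{eq:storage}). Using (\ref{eq:U1}) and (\ref{eq:U2}), we find
\begin{align*}
D(W_1)\geq D(U)\geq\tfrac34\big(H(W_1|S_1)+H(W_1|S_2)\big)\geq\tfrac32(2-\alpha-r_1).
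\end{align*}
Finally, (\ref{eq:step1}) with $k=1$ gives
\begin{align*}
2\beta\geq1+\tfrac12D(W_1)+r_1\geq\tfrac52-\tfrac34\alpha+\tfrac14r_1\geq\tfrac52-\tfrac34\alpha,
\end{align*}
which is $3\alpha+8\beta\geq10$.
\end{proof}

\end{document}
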